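\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\Pr}{\mathsf{Pr}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Bin}{\mathtt{Bin}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{A Short Privacy Proof for Vector Aggregation\\ in the Shuffle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Differential Privacy (DP) guarantee of Scott,
Cormode and Maple for vector aggregation in the Shuffle Model.
In their protocol each user reports $t$ sampled coordinates through randomized
response, and their analysis joins $t$ scalar guarantees by advanced composition.
We treat all coordinates at once, using only a ratio of factorials and Markov's
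inequality.
This recovers their constants, and shows that a noise rate smaller by a
logarithmic factor, and independent of $t$, is enough.
For $t=1$ we obtain their theorem exactly as stated.
For $t\ge 2$ the literal statement is false: the coordinates must be shuffled
separately, and $\delta$ must be bounded away from $1$.
We give counterexamples for both points, and prove the theorem for separately
shuffled coordinates and all $\delta\le 0.97$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Differential Privacy (DP)~\cite{dmns} limits how much the distribution of a
published result can depend on the data of one person.
In the \emph{Shuffle Model}, users randomize their own data and submit it
anonymously, so that the noise of each user helps to protect all of the others.
A basic task in this model is \emph{vector aggregation}, which arises, for
example, when model updates are averaged in Federated Learning.

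Scott, Cormode and Maple~\cite{scm} proposed a protocol for this task in which
each of $n$ users samples $t$ of $d$ coordinates, rounds them to one of $k+1$
levels, and replaces each by a uniform value with probability $\gamma$.
Their main theorem says that a rate $\gamma$ of order
$dk\log(1/\delta)\log(2t/\delta)/(n\eps^2)$ provides $(\eps,\delta)$-DP.

Our contribution is a one-page proof of a stronger bound, which quotes no privacy
theorem and no concentration inequality.
Changing one input translates the histogram of reports by a vector $v$.
We compare the likelihood ratio $R$ for this translation with the likelihood
ratio $Z$ for a translation $m$ times as long in the opposite direction.
Both are ratios of factorials, and $R^m$ is not much larger than $Z$ unless some
count is below half of its mean.
But $Z$ has expectation at most $1$, however many coordinates are involved.
So $R^m$ is rarely large, and taking the $m$th root gives privacy.

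The statement in~\cite{scm} needs two corrections when $t\ge2$.
We include them in Theorem~\ref{thm:main}, and show in Section~\ref{sec:limits}
that neither can be omitted.
They do not affect the choice $t=1$ recommended in~\cite{scm}.

\section{Related Work}\label{sec:related}

Shuffling was proposed as a privacy architecture by Bittau \emph{et
al.}~\cite{bittau} in 2017, and was formalized by Cheu \emph{et al.}~\cite{cheu}.
In 2019, Balle \emph{et al.}~\cite[Theorem~3.1]{balle} analyzed shuffled
randomized response for scalars.
They isolate the uniformly random reports, which they call the \emph{privacy
blanket}, write the likelihood ratio as a quotient of two counts, and confine each
count to within a factor $e^{\eps/2}$ of its mean on the relevant side.
This is the closest argument to ours, and we take from it both the blanket and the
formula for the ratio.
For $t=1$ it is about as short as our proof.
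Applied directly to $t$ coordinates, it needs each count within a factor
$e^{\eps/(2t)}$ of its mean, which costs a factor of $t$ in $\gamma$.

To avoid this cost, Scott \emph{et al.}~\cite{scm,scmjournal} add two further
layers: a concentration bound for the number of users who sample a coordinate, and
the advanced composition theorem~\cite{drv}.
The latter rests in turn on a bound for the expected privacy loss and on Azuma's
inequality.
Our proof needs neither layer, and it needs no upper tail bound for the counts.

Other tools are available for problems of this kind.
Feldman \emph{et al.}~\cite{clones} reduce the shuffling of one report per user to
a comparison of binomial counts, after which several reports must still be composed.
Girgis and Diggavi~\cite{girgis} analyze a related coordinate-sampling protocol by
R\'enyi composition.
Agarwal \emph{et al.}~\cite[Theorem~1]{cpsgd} treat multidimensional binomial noise
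directly, by a sharper and considerably longer analysis.
More recently, Asi \emph{et al.}~\cite{asi} showed that optimal accuracy for vectors
requires many messages, and Takagi and Liew~\cite{takagi} studied shuffled mean
estimation through asymptotic privacy profiles.

Two general ideas behind our proof are well known.
Applying Markov's inequality to a likelihood ratio is classical in statistics, and
controlling a high power of the ratio is the principle of the moments
accountant~\cite{abadi} and of R\'enyi DP~\cite{mironov}.
Our comparison of $R^m$ with a longer translation is a discrete analogue of
completing the square for Gaussian noise.
We do not know of an earlier use of it for the privacy blanket.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d,k\ge1$ and $n\ge2$ are integers, $t\in[d]=\{1,\dots,d\}$, and
logarithms are natural.
A dataset is a tuple $\vec D=(\vec x_1,\dots,\vec x_n)$ with $\vec x_i\in[0,1]^d$.

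\subsection{Differential Privacy}

Two datasets are \emph{neighbours} if they differ in the input of one user.
A mechanism $\M$ is $(\eps,\delta)$-DP if, for all neighbours $\vec D,\vec D'$ and
all sets $E$ of outputs,
\[
\Pr[\M(\vec D)\in E]\le e^{\eps}\,\Pr[\M(\vec D')\in E]+\delta .
\]
The condition becomes weaker as $\eps$ or $\delta$ grows.
For $\eps=0$ it says that the two outputs are within total variation distance
$\delta$.

\subsection{The Shuffle Model}

Each user applies a local randomizer independently of the other users, and a
trusted shuffler permutes the resulting messages uniformly at random.
Observing the permuted list is equivalent to observing the \emph{histogram} of the
messages.
If this histogram is $(\eps,\delta)$-DP, then so is anything that the analyzer
computes from it.

\subsection{Binomial Counts}

Let $X$ be binomial with mean $\lambda$.
Since $1-x\le e^{-x}$, we have
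\begin{equation}\label{eq:pgf}
\E[(1-s)^X]\le e^{-\lambda s}\qquad(0\le s\le1).
\end{equation}
Taking $s=1/2$ and applying Markov's inequality gives the usual Chernoff bound
\begin{equation}\label{eq:tail}
\Pr[X<\lambda/2]\le(2/e)^{\lambda/2}\le e^{-\lambda/8}.
\end{equation}

\section{Vector Sum in the Shuffle Model}\label{sec:vector}

We first recall the protocol and describe its blanket.
We then prove the privacy theorem, and finally show why its statement had to be
corrected.

\subsection{The Randomizer}\label{sec:randomizer}

Fix $\gamma\in[0,1]$.
In the protocol of~\cite{scm}, user $i$ chooses a uniformly random set of $t$
coordinates.
For each chosen coordinate $\alpha$, the user randomly rounds $kx_i^{(\alpha)}$ to
an adjacent integer $y\in\{0,\dots,k\}$.
Independently with probability $\gamma$, the value $y$ is then replaced by a uniform
element of $\{0,\dots,k\}$.
We call the resulting pair $(\alpha,y)$ a \emph{report}, and a \emph{blanket report}
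if the replacement took place.

The shuffled mechanism $\M$ outputs the histogram of all $nt$ reports.
This is an array of counts indexed by the \emph{cells} $[d]\times\{0,\dots,k\}$,
with one \emph{row} for each coordinate.
Its rows are the per-coordinate histograms that the analyzer of~\cite{scm}
aggregates, so the estimate of the sum is a function of $\M$.
For $t=1$, $\M$ is exactly the single-message shuffled mechanism.
For $t\ge2$, it is obtained by shuffling the reports separately.

\subsection{The Blanket}\label{sec:blanket}

By symmetry we may take neighbours $\vec D,\vec D'$ that differ at user $n$.
Run the protocol on both, with the same random choices for the first $n-1$ users and
the same sampled coordinates for user $n$.
Then
\[
\M(\vec D)=T+H+u,\qquad \M(\vec D')=T+H+u',
\]
where $H$ counts the blanket reports of the first $n-1$ users, $T$ counts their
other reports, and $u,u'$ count the reports of user $n$.
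Since $u$ and $u'$ occupy the same $t$ rows,
\[
v:=u-u'=\sum_{j=1}^{r}(\mathbf 1_{a_j}-\mathbf 1_{b_j}),\qquad 0\le r\le t,
\]
where $a_j\ne b_j$ are cells in a common row, and different $j$ use different rows.
Write $A_j=H(a_j)$ and $B_j=H(b_j)$.
We need two facts.

First, $H$ is independent of $(u,u')$, and each user puts a blanket report in a given
cell with probability $t\gamma/(d(k+1))$.
So, given $(u,u')$, each $A_j$ and each $B_j$ is binomial with mean
\[
\lambda:=\frac{(n-1)\,t\,\gamma}{d(k+1)} .
\]

Second, let $F$ consist of all the random choices except the uniform values of the
reports counted by $H$.
It determines $T$, $u$, $u'$ and the row sums of $H$.
Given $F$, the rows of $H$ are independent uniform multinomials, so
\begin{equation}\label{eq:w}
w(h):=\Pr[H=h\mid F]\ \propto\ \prod_{\text{cells }c}\frac1{h(c)!}
\end{equation}
on the nonnegative integer arrays $h$ with those row sums.
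On all other integer arrays, $w(h)=0$.
Note that adding a multiple of $v$ preserves row sums.

\subsection{Privacy Analysis}\label{sec:privacy}

The following is Theorem~4.1 of~\cite{scm}, with its original constants and with the
two corrections for $t\ge2$: the meaning of $\M$ fixed above, and the upper limit on
$\delta$.

\begin{thm}\label{thm:main}
Let $0<\eps<6$ and $\delta\in(0,1]$, with $\delta\le0.97$ if $t\ge2$.
The shuffled mechanism $\M$ is $(\eps,\delta)$-DP whenever its noise rate
$\gamma\in[0,1]$ is given by
\begin{equation}\label{eq:gamma}
\gamma=
\begin{cases}
\dfrac{56\,dk\log(1/\delta)\log(2t/\delta)}{(n-1)\eps^2}, & \eps<1,\\[3mm]
\dfrac{2016\,dk\log(1/\delta)\log(2t/\delta)}{(n-1)\eps^2}, & 1\le\eps<6.
\end{cases}
\end{equation}
\end{thm}

We deduce it from a bound with a single logarithm.

\begin{thm}\label{thm:core}
For all $t\in[d]$ and $\eps,\delta\in(0,1]$, the mechanism $\M$ is $(\eps,\delta)$-DP if
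\[
\lambda\ge\frac{12\,t\log(4/\delta)}{\eps^2},
\qquad\text{that is, if}\qquad
\gamma\ge\frac{12\,d(k+1)\log(4/\delta)}{(n-1)\eps^2}.
\]
\end{thm}

\begin{proof}
Put $\ell=\log(4/\delta)>1$ and $m=\lceil 2(\ell-1)/\eps\rceil\ge1$.
As $\eps\le1$,
\begin{equation}\label{eq:m}
m+1\le\frac{2\ell}{\eps}\le\frac{\eps\lambda}{6t}.
\end{equation}
Using \eqref{eq:w}, we compute two likelihood ratios:
\[
R:=\frac{w(H)}{w(H+v)}=\prod_{j=1}^r\frac{A_j+1}{B_j},
\qquad
Z:=\frac{w(H-mv)}{w(H)}=\prod_{j=1}^r\prod_{i=1}^m\frac{A_j+1-i}{B_j+i},
\]
where $R=\infty$ if some $B_j=0$.
Since $h+u=(h+v)+u'$, every set $E$ satisfies
\[
\Pr[\M(\vec D)\in E,\ R\le e^\eps\mid F]
\le e^\eps\!\!\sum_{h:\,T+h+u\in E}\!\! w(h+v)
=e^\eps\,\Pr[\M(\vec D')\in E\mid F].
\]
Averaging over $F$, we see that it suffices to prove $\Pr[R>e^\eps]\le\delta$.

We have $\E[Z\mid F]\le\sum_h w(h-mv)=1$, so Markov's inequality gives
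\[
\Pr[Z>e^{m\eps/2}]\le e^{-m\eps/2}\le e^{1-\ell}<3\delta/4 .
\]
By \eqref{eq:tail} and a union bound, using $\lambda\ge12t\ell$,
\[
\Pr[\text{some $A_j$ or $B_j$ is less than }\lambda/2]
\le 2te^{-\lambda/8}\le2t(\delta/4)^{3t/2}\le 2t\,8^{-t}\delta\le\delta/4 .
\]
Suppose that neither event occurs.
As $m\le\lambda/6$ by \eqref{eq:m}, every denominator in the next product is at least
$\lambda/3$.
Hence, by $1+x\le e^x$ and \eqref{eq:m},
\[
\frac{R^m}{Z}
=\prod_{j=1}^r\prod_{i=1}^m\Bigl(1+\frac{i}{A_j+1-i}\Bigr)\Bigl(1+\frac{i}{B_j}\Bigr)
\le\exp\Bigl(\frac{3t\,m(m+1)}{\lambda}\Bigr)\le e^{m\eps/2}.
\]
Therefore $R^m\le e^{m\eps/2}Z\le e^{m\eps}$, and so $R\le e^\eps$.
\end{proof}

This will cover every $\delta\le1/2$.
Larger values of $\delta$ offer no useful privacy, and the composition step
of~\cite{scm}, which yields the parameter $2\delta$, says nothing about them.
Since they appear in the statement, we cover them by the following estimate.

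\begin{lem}\label{lem:tv}
The mechanism $\M$ is $\bigl(0,\sqrt{t/(1+\lambda)}\bigr)$-DP.
\end{lem}

\begin{proof}
The calculation is in Appendix~\ref{app:tv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As $2016=56\cdot6^2$, the second case of \eqref{eq:gamma} is the first case applied to
$\eps/6$.
We may therefore assume that $\eps<1$.
Write $x=\log(1/\delta)$.
Since $k/(k+1)\ge1/2$,
\[
\lambda\ge 28\,t\,x\log(2t/\delta)/\eps^2 .
\]
If $\delta\le1/2$, then $28x\ge18$ and $\log(2t/\delta)\ge\frac23\log(4/\delta)$, so
Theorem~\ref{thm:core} applies.

If $\delta>1/2$, then $x<1$, and by Lemma~\ref{lem:tv} we only need
$(1+\lambda)/t\ge e^{2x}$.
For $t=1$ we have $1+\lambda\ge1+19x\ge e^{2x}$ on $[0,1]$.
For $t\ge2$ we have $x\ge0.03$, and $\lambda/t\ge38x\ge e^{2x}$ on $[0.03,1]$.
In each case the last inequality holds at both ends of the interval, and hence
throughout by convexity.
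\end{proof}

\subsection{Necessity of the Corrections for
\texorpdfstring{$t\ge2$}{t>=2}}\label{sec:limits}

Read literally, the theorem of~\cite{scm} allows the $t$ reports of a user to pass
through the shuffler as one message, and allows every $\delta\in(0,1]$.
Each of these makes it false.

\begin{prop}\label{prop:false}
Fix $d\ge t\ge2$, $k\ge1$ and $0<\eps<6$, and let $\gamma$ be given by \eqref{eq:gamma}.
\begin{enumerate}
\item[(a)] Fix $\delta\in(0,1)$. If the reports of each user are shuffled as one
message, the resulting mechanism is not $(\eps,\delta)$-DP once $n$ is large.
\item[(b)] Let $\delta=1-1/n$. Then $\M$ is not $(\eps,\delta)$-DP once $n$ is large.
\end{enumerate}
\end{prop}

\begin{proof}
Let every input in $\vec D'$ be zero, and obtain $\vec D$ by changing the last input to
$(1,\dots,1)$.
Under $\vec D'$, only a blanket report can have the value $k$.

(a) Here $\gamma=O(1/n)$.
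Consider the event that some message has all $t$ of its values equal to $k$.
Its probability is at least $(1-\gamma)^t\to1$ under $\vec D$, and at most
$n\gamma^t\to0$ under $\vec D'$.

(b) Here $\gamma=O(1/n^2)$.
Let $E$ be the event that at least two reports have the value $k$.
Then, for large $n$,
\[
\Pr[\M(\vec D)\in E]-e^\eps\,\Pr[\M(\vec D')\in E]
\ge1-2\gamma-e^\eps(nt\gamma)^2=1-O(n^{-2})>\delta.\qedhere
\]
\end{proof}

The step of~\cite{scm} that fails in case (a) is their Lemma~4.4, which factors the
view of the analyzer into scalar views.
The scalar views do not record which values arrived together.
As for (b), we do not claim that $0.97$ is the exact threshold for the rate
\eqref{eq:gamma}.
Theorem~\ref{thm:core} supplies a valid rate for every $\delta$.

\section{Conclusion}\label{sec:conclusion}

The privacy of the vector summation protocol of Scott \emph{et al.}~\cite{scm} follows
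from comparing two translations of its blanket.
The number $t$ of sampled coordinates enters only through the length of a product and a
union bound, so the vector case takes no more work than the scalar case.
The proof also shows that, for $\eps\le1$, a rate
$\gamma=O(dk\log(4/\delta)/(n\eps^2))$ suffices for every $t$, provided that the
reports are shuffled separately.
The estimator is unchanged, and we have not revisited its accuracy analysis.

\appendix
\section{Proof of Lemma~\ref{lem:tv}}\label{app:tv}

This lemma is used only for $\delta>1/2$.
We reduce to fair binomial counts, as in~\cite{clones}, and then use Le Cam's
classical Cauchy--Schwarz bound for total variation.

\begin{proof}
Keep the notation of Section~\ref{sec:blanket}.
Condition on $F$ and on the entries of $H$ outside the cells $a_j,b_j$.
This fixes the numbers $N_j=A_j+B_j+1$, and makes the $A_j\sim\Bin(N_j-1,1/2)$
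independent.
The outputs $\M(\vec D)$ and $\M(\vec D')$ are now obtained by applying one and the
same function to $(A_j+1)_j$ and to $(A_j)_j$, respectively.

Let $Y_j\sim\Bin(N_j,1/2)$ be independent, and put $X_j=2Y_j/N_j-1$.
Each $X_j$ is symmetric, with $\E[X_j^2]=1/N_j$.
Since $\binom{N-1}{y-1}=\frac yN\binom Ny$ and
$\binom{N-1}{y}=\frac{N-y}N\binom Ny$, the laws of $(A_j+1)_j$ and $(A_j)_j$ have
densities
\[
U=\prod_j(1+X_j)\qquad\text{and}\qquad V=\prod_j(1-X_j)
\]
with respect to the law of $(Y_j)_j$.
Let $\E_*$ average over the signs of the $X_j$, with their absolute values fixed.
Then $\E_*U=\E_*V=1$, while $UV=\prod_j(1-X_j^2)$ does not depend on the signs.
By Cauchy--Schwarz,
\[
\Bigl(\tfrac12\E_*|U-V|\Bigr)^2
\le\tfrac14\,\E_*\bigl[(\sqrt U-\sqrt V)^2\bigr]\,\E_*\bigl[(\sqrt U+\sqrt V)^2\bigr]
=1-UV\le\sum_jX_j^2 .
\]
Now average over the $|X_j|$ and over the conditioning.
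By convexity, the total variation distance $\tau$ between $\M(\vec D)$ and
$\M(\vec D')$ satisfies $\tau^2\le\E\bigl[\sum_{j=1}^r1/N_j\bigr]$.

Finally, a user sends at most one report in each row.
So, given only $(u,u')$, the count $N_j-1$ is binomial with mean $2\lambda$.
With expectations conditional on $(u,u')$, inequality \eqref{eq:pgf} gives
\[
\E\Bigl[\frac1{N_j}\Bigr]=\int_0^1\E\bigl[(1-s)^{N_j-1}\bigr]\,ds
\le\int_0^1e^{-2\lambda s}\,ds
\le\int_0^1\frac{ds}{(1+\lambda s)^2}=\frac1{1+\lambda}.
\]
As $r\le t$, we conclude that $\tau^2\le t/(1+\lambda)$.
\end{proof}

\end{document}
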